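# A Short Proof of Graph Recovery from Quantile Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pairwise Average Separation Score (PASS) recovers a causal graph by comparing the spreads of conditional distributions. Its main guarantee is graph-recovery consistency for a growing tensor-spline estimator under a fractional moment condition. The existing proof goes through $L^1$ consistency of the fitted quantiles, uniformly over central quantile levels. We show that this step can be avoided. Because the estimator samples its levels at random, convergence in probability at almost every single level suffices, and this follows from a short subsequence argument. One truncation then gives convergence of the score. The proof is self-contained and recovers the full theorem for the same estimator. It also removes the theorem's continuity and strict-crossing assumption on conditional distribution functions.

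## 1 Introduction

Anonymous (2026) introduced PASS for causal discovery in structural causal models (SCMs) with non-additive or heavy-tailed noise. Their main result, Theorem 6.1, says that an algorithm based on spline quantile regression returns the true graph with probability tending to one. The analysis has to handle three difficulties: responses may have no mean, spline coefficients are unconstrained, and predictors are replaced by their ranks.

The statistical part of the original proof consists of one proposition and six lemmas. Most of that work controls the $L^1$ error of the fitted quantiles uniformly in the level. Two features of the estimator make this control unnecessary. The levels are drawn independently of the data, so they can be treated one at a time, and a null set of them can be ignored. The fitted values are clipped in a way that supplies uniform integrability, so their errors can be measured in a bounded metric.

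This paper makes the following contributions:

- **Quantile consistency at one level.** We work on a single sample path and pass to subsequences in a finite-dimensional space. No quantitative coercivity bound, calibration inequality, or uniformity in the level is needed (Lemma 6.1).
- **Score consistency by truncation.** One law of large numbers for bounded functions handles the estimation, sampling, and clipping errors (Lemma 6.2).
- **Graph recovery under fewer assumptions.** The two lemmas give the full theorem, now allowing conditional distributions with atoms or gaps in their supports (Theorem 6.1).

## 2 Related Work

**Uncertainty-based causal discovery.** Causal orders can be recovered from conditional variances (Ghoshal & Honorio, 2018) or, in linear models, from conditional risks (Shah et al., 2026). Xia et al. (2026) use conditional quantiles under additive heteroskedastic errors. These works study other scores. The only earlier proof of PASS consistency that we know is that of Anonymous (2026).

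We keep several elements of that proof: the graphical argument, the shifted loss, the slow diagonal choice of spline spaces, and the argument by covariance counting that the clipping bound diverges. Table 1 lists what changes. Its uniform $L^1$ result and its rate for the oracle score are not part of the graph-recovery theorem, and we neither use nor reprove them.

Table 1: Ingredients of the original proof and their replacements.

| Anonymous (2026) | This paper |
|---|---|
| Rank and basis perturbation bounds (Lemma D.1) | Glivenko–Cantelli theorem |
| $L^1$ continuity in the level (Lemma D.2) | Not needed |
| Spline comparators continuous in the level (Lemma D.3) | Approximation of one function |
| Excess loss controls $L^1$ error (Lemma D.4) | An almost surely convergent subsequence |
| Coercivity bound and two laws of large numbers uniform in level and coefficients (Proposition D.1) | The strong law and a limiting direction |
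| $\beta$-power prediction error and degenerate U-statistic analysis (Lemmas C.1 and C.2) | Bounded test functions and one truncation |

**Quantile-regression consistency.** Belloni et al. (2019) develop the theory of series quantile regression. Hjort & Pollard (1993) show how convexity shortens consistency proofs, and our boundedness step is the recession-direction argument of convex analysis (Rockafellar, 1970). Shifting a loss to avoid moment conditions goes back to Huber (1967); see also Christmann et al. (2009). Slowly growing sieves are classical (Geman & Hwang, 1982).

Christmann & Steinwart (2008) pass from pinball-risk convergence to convergence in probability. Köhler (2024) shows that convergence of the shifted risk need not imply $L^1$ convergence, which helps explain why the $L^1$ route takes more work. Discarding the jump levels of a quantile function is familiar from the proof of Skorokhod's representation on the line.

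**Conditional dependence measures.** The original proof that PASS detects conditional dependence cites strict propriety of the energy score (Gneiting & Raftery, 2007). We prove it directly from the Fourier formula used for distance covariance (Székely et al., 2007) and a projection identity. Azadkia & Chatterjee (2021) use the same projection idea with indicator functions.

## 3 Structural Causal Models and Notation

Fix $p\ge2$ and $0<\beta\le1$. Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$, and let
$$X_j=m_j(X_{\mathrm{Pa}(j)},\varepsilon_j),\qquad j\in V,$$
with measurable $m_j$ and independent errors. Such a model has the local Markov property: given its parents, each variable is independent of its other nondescendants. As in the original theorem, we assume throughout that the marginal CDFs $F_{X_j}$ are continuous, that $\max_j\mathbb E|X_j|^{2\beta}<\infty$, and that $X^{(1)},X^{(2)},\dots$ are i.i.d. copies of $X$.

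A *pair* $(j,A)$ consists of a node $j$ and a set $A\subseteq V\setminus\{j\}$. For a fixed pair, write
$$Y=X_j,\qquad U=(F_{X_\ell}(X_\ell))_{\ell\in A},$$
and let $(Y_i,U_i)$ be the values for observation $i$. The vectors $U$ and $X_A$ determine each other almost surely. Let $F_u$ be a regular conditional CDF of $Y$ given $U=u$, and put
$$q_\tau(u)=\inf\{y:F_u(y)\ge\tau\},\qquad 0<\tau<1.$$
This function is jointly measurable, since $q_\tau(u)\le y$ exactly when $\tau\le F_u(y)$.

We write $a\wedge b=\min(a,b)$. The space of continuous functions on $[0,1]^{|A|}$ is denoted by $\mathcal C$, with supremum norm $\|\cdot\|$. When $A=\varnothing$, the cube is a point and $\mathcal C=\mathbb R$.

## 4 PASS and Conditional Independence

Let $T,T'$ be independent uniform variables on $(0,1)$, independent of $X$. Set $Y'=q_T(U)$ and $Y''=q_{T'}(U)$. Then $Y,Y',Y''$ are conditionally i.i.d. given $U$, and PASS is
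$$S_\beta(j\mid A)=\mathbb E|Y'-Y''|^\beta\le2\,\mathbb E|Y|^\beta<\infty.$$

**Proposition 4.1 (Effect of conditioning).** *If $A\subseteq A'\subseteq V\setminus\{j\}$, then $S_\beta(j\mid A)\ge S_\beta(j\mid A')$. Equality holds exactly when $X_j\perp X_{A'\setminus A}\mid X_A$.*

This proposition and the next are due to Anonymous (2026). Appendices A and B prove them so that the argument is complete.

## 5 Identifiability via PASS

**Assumption 5.1 (Faithfulness and edgewise separation).** The law of $X$ is faithful to $G$, and $S_\beta(u\mid\mathrm{Pa}(u))\le S_\beta(v\mid\mathrm{Pa}(v))$ for each edge $u\to v$.

We use only one consequence of faithfulness: adjacent variables are dependent given any set of other variables.

Call $R\subseteq V$ *ancestral* if it contains the parents of its members. A *sink* of $R$ is a member with no child in $R$. For an ordering $\pi$, let $P_j$ be the set of predecessors of $j$. For $j\in R$ and $\ell\in P_j$, respectively, define
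$$\Omega_{j,R}=S_\beta(j\mid R\setminus\{j\}),\qquad
\Psi_{j,\pi}(\ell)=S_\beta(j\mid P_j\setminus\{\ell\})-S_\beta(j\mid P_j).$$

**Proposition 5.1 (Sinks and parents).** *Under Assumption 5.1:*

*(a) If $R$ is ancestral and $u\in R$ is not a sink, then $\Omega_{u,R}<\Omega_{w,R}$ for some sink $w$ of $R$.*

*(b) If $\pi$ is topological and $\ell\in P_j$, then $\Psi_{j,\pi}(\ell)$ is positive when $\ell\in\mathrm{Pa}(j)$ and zero otherwise.*

Let $c_{\rm par}>0$ be the smallest of the finitely many positive scores in (b), taken over all topological orderings. If $G$ has no edges, put $c_{\rm par}=\infty$.

## 6 Algorithm and Consistency

The estimator and algorithm are those of Anonymous (2026).

### 6.1 Score Estimator

Fix a pair. Let $\widehat U_i$ be the vector of coordinatewise ranks of $X_A^{(i)}$ among the first $n$ observations, divided by $n+1$. Let $\mathcal S_k\subseteq\mathcal C$ be the full tensor B-spline space of a fixed order at least two, on a uniform grid whose mesh tends to zero as $k\to\infty$. With $\rho_\tau(v)=v(\tau-\mathbf 1\{v<0\})$, the fitted quantile is
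$$\widehat f_{n,k,\tau}\in\operatorname*{arg\,min}_{f\in\mathcal S_k}\ \sum_{i=1}^n\rho_\tau\big(Y_i-f(\widehat U_i)\big).\tag{1}$$
The estimator uses a *selection*, meaning a choice of minimizer that is jointly measurable in the data and $\tau$. For $A=\varnothing$ it uses the empirical quantile. This solves (1) with $\mathcal S_k=\mathbb R$, so the empty set needs no separate treatment.

Draw $K=K_n\ge2$ i.i.d. uniform levels $T_1,\dots,T_K$, independent of the data and common to all pairs. Given an index $k(n)$, put
$$\widehat q_{ir}=\widehat f_{n,k(n),T_r}(\widehat U_i),\qquad q_{ir}=q_{T_r}(U_i).$$
Write $\langle\cdot\rangle$ for the average over triples $(i,r,s)$ with $i\le n$ and distinct $r,s\le K$. For a quantity that does not involve $s$, this is the ordinary average over $(i,r)$.

Let $\widehat M=\langle|Y_i|^{2\beta}\rangle$. The clipping bound is $B=\infty$ if $\langle|\widehat q_{ir}|^{2\beta}\rangle\le2\widehat M$. Otherwise $B$ solves
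$$\big\langle(|\widehat q_{ir}|\wedge B)^{2\beta}\big\rangle=2\widehat M.\tag{2}$$
Let $\bar q_{ir}$ be $\widehat q_{ir}$ clipped to $[-B,B]$. In both cases,
$$\langle|\bar q_{ir}|^{2\beta}\rangle\le2\widehat M.\tag{3}$$
The estimated score, equation (7) of Anonymous (2026), can be written as
$$\widehat S_\beta(j\mid A)=\langle h(Y_i,\bar q_{ir},\bar q_{is})\rangle,\qquad
h(y,a,b)=|a-y|^\beta+|b-y|^\beta-|a-b|^\beta.\tag{4}$$

### 6.2 The Two-Stage Algorithm

Define $\widehat\Omega$ and $\widehat\Psi$ by substituting $\widehat S_\beta$ for $S_\beta$.

1. **Ordering.** Start from $R=V$. Repeatedly delete a maximizer of $\widehat\Omega_{j,R}$ from $R$, breaking ties by a fixed measurable rule. Let $\widehat\pi$ be the reverse of the deletion order.
2. **Parents.** Return the graph $\widehat G_t$ that contains $\ell\to j$ exactly when $\ell$ precedes $j$ in $\widehat\pi$ and $\widehat\Psi_{j,\widehat\pi}(\ell)>t$.

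### 6.3 Consistency of PASS

**Assumption 6.1 (Support and integrable quantiles).** For every pair with $A\ne\varnothing$:

(a) Each nonempty open subset of $(0,1)^{|A|}$ has positive probability under the law of $U$.

(b) $\mathbb E|q_\tau(U)|<\infty$ for each $\tau\in(0,1)$.

**Theorem 6.1 (Graph recovery).** *Under Assumptions 5.1 and 6.1, there is a deterministic nondecreasing sequence $k(n)\to\infty$, the same for all pairs and all selections, such that*
$$\mathbb P(\widehat G_t=G)\longrightarrow1$$
*for every deterministic sequence $2\le K_n\to\infty$ and every fixed $0<t<c_{\rm par}$.*

This contains Theorem 6.1 of Anonymous (2026). Their regularity assumption has four parts. Part (i) is our (a), the envelope condition (iii) implies our (b), and part (iv) specifies the spline spaces above. We do not need part (ii), which requires the conditional CDFs to be continuous and to cross every level strictly.

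For example, let $X_1$ be standard normal and let $X_2=X_1+c\,\xi$, where $\xi$ is an independent fair random sign. Part (ii) fails because the conditional laws are atomic. Our assumptions hold for large $c$, since $S_\beta(2\mid\{1\})=(2c)^\beta/2$.

The proof rests on two lemmas, each about a fixed pair. The first concerns the bounded error
$$d_{n,k}(\tau)=\frac1n\sum_{i=1}^n1\wedge\big|\widehat f_{n,k,\tau}(\widehat U_i)-q_\tau(U_i)\big|.$$

**Lemma 6.1 (Consistency at one level).** *Under Assumption 6.1, for almost every $\tau\in(0,1)$ and any choice of minimizers in (1),*
$$\lim_{k\to\infty}\limsup_{n\to\infty}d_{n,k}(\tau)=0\quad\text{almost surely}.$$

The second lemma does not depend on how the predictions were obtained.

**Lemma 6.2 (From predictions to scores).** *If $K_n\to\infty$ and $\mathbb E\langle1\wedge|\widehat q_{ir}-q_{ir}|\rangle\to0$, then $\widehat S_\beta(j\mid A)\to S_\beta(j\mid A)$ in probability.*

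Appendix C proves both lemmas and the theorem.

## 7 Conclusion

Graph recovery by PASS follows from quantile consistency in a bounded metric at almost every level. The random levels and the moment clipping built into the estimator supply the rest. As in the original theorem, the sequence $k(n)$ depends on the distribution and is not explicit. We do not address the additive-spline implementation or data-dependent thresholds.

# Appendix

## A Proof of Proposition 4.1

*Proof.* A change of variables gives $|x|^\beta=c_\beta\int_{\mathbb R}(1-\cos\omega x)|\omega|^{-1-\beta}\,d\omega$, with $0<c_\beta<\infty$. Let $\varphi_A$ be the characteristic function of the conditional law of $X_j$ given $X_A$. By conditional independence of $Y',Y''$ and Tonelli's theorem,
$$S_\beta(j\mid A)=c_\beta\int_{\mathbb R}\frac{1-\mathbb E|\varphi_A(\omega)|^2}{|\omega|^{1+\beta}}\,d\omega.$$
Since $\varphi_A(\omega)=\mathbb E[\varphi_{A'}(\omega)\mid X_A]$, the Pythagorean identity yields
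$$S_\beta(j\mid A)-S_\beta(j\mid A')=c_\beta\int_{\mathbb R}\frac{\mathbb E|\varphi_{A'}(\omega)-\varphi_A(\omega)|^2}{|\omega|^{1+\beta}}\,d\omega\ge0.$$
Characteristic functions are continuous and determine their laws. The integral therefore vanishes exactly when the two conditional laws agree almost surely, which is the stated conditional independence. ∎

## B Proof of Proposition 5.1

*Proof.* Combining Proposition 4.1 with the local Markov property and with faithfulness gives, respectively,
$$S_\beta(j\mid A)=S_\beta(j\mid\mathrm{Pa}(j))\quad\text{if $A$ contains $\mathrm{Pa}(j)$ and no descendant of $j$},\tag{5}$$
$$S_\beta(j\mid A)<S_\beta(j\mid A\setminus\{\ell\})\quad\text{if $\ell\in A$ is adjacent to $j$}.\tag{6}$$
Part (b) follows from (6) for a parent. For a non-parent, apply (5) to both $P_j$ and $P_j\setminus\{\ell\}$.

For (a), let $v\in R$ be a child of $u$, and follow directed edges within $R$ from $u$ to a sink $w$. Every directed path ending in the ancestral set $R$ lies in $R$, so $R\setminus\{w\}$ contains no descendant of $w$. Apply in turn (6), Proposition 4.1, edgewise separation along the path, and (5):
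$$\Omega_{u,R}<S_\beta(u\mid R\setminus\{u,v\})\le S_\beta(u\mid\mathrm{Pa}(u))\le S_\beta(w\mid\mathrm{Pa}(w))=\Omega_{w,R}.\qquad∎$$

## C Proofs of Consistency Results

### C.1 Proof of Lemma 6.1

*Proof.* **Choice of level.** For each $u$, the monotone function $\tau\mapsto q_\tau(u)$ has at most countably many jumps. By Fubini's theorem, almost every $\tau$ is a continuity point for $P_U$-almost every $u$. Fix such a $\tau$ and write $q=q_\tau$. For almost every $u$,
$$F_u(y)<\tau\ \text{ if } y<q(u),\qquad F_u(y)>\tau\ \text{ if } y>q(u).\tag{7}$$
The first inequality is the definition of $q$. For the second, continuity gives $\tau'>\tau$ with $q_{\tau'}(u)\le y$, so $F_u(y)\ge\tau'$.

**Reduction to one sample path.** The shifted loss
$$\tilde\rho(y,z)=\rho_\tau(y-z)-\rho_\tau(y)=\int_0^z(\mathbf 1\{y\le x\}-\tau)\,dx$$
is convex and 1-Lipschitz in $z$, and $|\tilde\rho(y,z)|\le|z|$. Define
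$$\begin{aligned}
Q_n(f)&=\frac1n\sum_i\tilde\rho\big(Y_i,f(\widehat U_i)\big),& Q(f)&=\mathbb E\,\tilde\rho(Y,f(U)),\\
D_n(f)&=\frac1n\sum_i1\wedge|f(\widehat U_i)-q(U_i)|,\qquad& D(f)&=\mathbb E\big[1\wedge|f(U)-q(U)|\big].
\end{aligned}$$
The fit $\widehat f_{n,k,\tau}$ minimizes $Q_n$ over $\mathcal S_k$, and $d_{n,k}(\tau)=D_n(\widehat f_{n,k,\tau})$.

The Glivenko–Cantelli theorem gives $\max_{i\le n}|\widehat U_i-U_i|\to0$ almost surely. For a fixed $f\in\mathcal C$, uniform continuity and the strong law then give $Q_n(f)\to Q(f)$ and $D_n(f)\to D(f)$ almost surely. Apply this to a countable dense subset of $\mathcal C$. All four functionals are 1-Lipschitz on $\mathcal C$, so on one event of probability one,
$$\|f_n-f\|\to0\quad\Longrightarrow\quad Q_n(f_n)\to Q(f)\ \text{ and }\ D_n(f_n)\to D(f).\tag{8}$$
This holds for all $f_n,f\in\mathcal C$, and also along subsequences. Fix a sample path in this event. In the rest of the proof, expectations refer only to the generic pair $(Y,U)$.

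**The limit in $n$.** Fix $k$ and write $\widehat f_n=\widehat f_{n,k,\tau}$. We claim that $(\widehat f_n)$ is bounded. If not, then since $\mathcal S_k$ is finite-dimensional, there is a subsequence along which
$$\|\widehat f_n\|\to\infty,\qquad g_n:=\widehat f_n/\|\widehat f_n\|\to g,\qquad\|g\|=1.$$
We have $Q_n(\widehat f_n)\le Q_n(0)=0$, so convexity gives $Q_n(\lambda g_n)\le0$ for $0<\lambda\le\|\widehat f_n\|$. By (8), $Q(\lambda g)\le0$ for every $\lambda>0$. Homogeneity of $\rho_\tau$ and bounded convergence now give
$$0\ge\frac{Q(\lambda g)}\lambda=\mathbb E\big[\rho_\tau(Y/\lambda-g(U))-\rho_\tau(Y/\lambda)\big]\xrightarrow[\lambda\to\infty]{}\mathbb E\rho_\tau(-g(U)).$$
The limit is positive by Assumption 6.1(a), because $g$ is continuous and nonzero. (For $A=\varnothing$, $g$ is a nonzero constant.) This contradiction proves the claim.

We can therefore choose a subsequence along which $d_{n,k}(\tau)$ tends to its upper limit and $\widehat f_n$ tends to some $f_k^*\in\mathcal S_k$. Applying (8) to $D_n(\widehat f_n)$, and to the inequalities $Q_n(\widehat f_n)\le Q_n(f)$ for $f\in\mathcal S_k$, gives
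$$\limsup_n d_{n,k}(\tau)=D(f_k^*),\qquad Q(f_k^*)=\min_{f\in\mathcal S_k}Q(f).\tag{9}$$

**The limit in $k$.** The tensor B-splines $b_\nu$ spanning $\mathcal S_k$ are nonnegative, sum to one, and have supports whose diameters tend uniformly to zero. Choosing $u_\nu$ in the support of $b_\nu$, we get $\sum_\nu f(u_\nu)b_\nu\to f$ uniformly for each $f\in\mathcal C$. Moreover, $\mathcal C$ is dense in $L^1(P_U)$, and $q\in L^1(P_U)$ by Assumption 6.1(b). Hence
$$\inf_{f\in\mathcal S_k}\mathbb E|f(U)-q(U)|\to0.$$
For $A=\varnothing$, this infimum is zero.

Put $e(u,z)=\int_{q(u)}^z(F_u(y)-\tau)\,dy$. By (7), for almost every $u$ this function vanishes at $z=q(u)$ and increases strictly as $z$ moves away in either direction. Conditioning on $U$, and then using (9) and the Lipschitz property of $\tilde\rho$, we obtain
$$0\le\mathbb E\,e(U,f_k^*(U))=Q(f_k^*)-Q(q)\le\inf_{f\in\mathcal S_k}\mathbb E|f(U)-q(U)|\longrightarrow0.$$
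Every subsequence thus has a further subsequence along which $e(U,f_k^*(U))\to0$ almost surely. Along it, $f_k^*(U)\to q(U)$ almost surely, and so $D(f_k^*)\to0$ by bounded convergence. It follows that $D(f_k^*)\to0$ along the whole sequence, and (9) finishes the proof. ∎

### C.2 Proof of Lemma 6.2

*Proof.* Let $M=\mathbb E|Y|^{2\beta}$, which is finite and is positive because $Y$ has a continuous CDF. The strong law gives $\widehat M\to M$.

**Bounded test functions.** We first show that every bounded, uniformly continuous $\phi:\mathbb R^3\to\mathbb R$ satisfies
$$\langle\phi(Y_i,\widehat q_{ir},\widehat q_{is})\rangle\xrightarrow{P}\mathbb E\phi(Y,Y',Y'').\tag{10}$$
Each triple $(Y_i,q_{ir},q_{is})$ has the law of $(Y,Y',Y'')$. Two such triples are independent unless they share an observation or a level, and at most a fraction $1/n+4/K_n$ of the pairs of triples do so. Hence $\langle\phi(Y_i,q_{ir},q_{is})\rangle$ has the required mean and has variance at most $(1/n+4/K_n)\sup|\phi|^2\to0$.

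For each $\eta>0$, boundedness and uniform continuity give a constant $C_\eta$ with
$$|\phi(y,a,b)-\phi(y,a',b')|\le\eta+C_\eta\big\{(1\wedge|a-a'|)+(1\wedge|b-b'|)\big\}.$$
By hypothesis, replacing $q$ with $\widehat q$ therefore changes the average by at most $\eta+o_P(1)$. This proves (10).

**Few values are clipped.** Fix $0<c<\infty$. On the event $\{B\le c\}$, equation (2) gives
$$\big\langle(|\widehat q_{ir}|\wedge c)^{2\beta}\big\rangle\ge2\widehat M.$$
By (10), the left side tends in probability to $\mathbb E(|Y|\wedge c)^{2\beta}\le M$, whereas the right side tends to $2M$. So $\mathbb P(B\le c)\to0$ for every $c$. By (3), the fraction of clipped values satisfies
$$\gamma_n:=\langle\mathbf 1\{|\widehat q_{ir}|>B\}\rangle\le2\widehat MB^{-2\beta}\xrightarrow{P}0.$$

**Truncation of the score.** Since $Y,Y',Y''$ are exchangeable, $\mathbb Eh(Y,Y',Y'')=S_\beta(j\mid A)$. The triangle inequality for the metric $|x-y|^\beta$ shows that $h$ is uniformly continuous and that
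$$0\le h(y,a,b)\le2|a-y|^\beta,\qquad h(y,a,b)^2\le8\big(|a|^{2\beta}+|y|^{2\beta}\big).$$
Thus $\mathbb Eh(Y,Y',Y'')^2\le16M$, and (3) gives $\langle h(Y_i,\bar q_{ir},\bar q_{is})^2\rangle\le24\widehat M$.

For $L>0$, let $h_L=h\wedge L$, so that $0\le h-h_L\le h^2/L$. Undoing the clipping changes the average of $h_L$ by at most $2L\gamma_n$. Consequently,
$$\begin{aligned}
|\widehat S_\beta(j\mid A)-S_\beta(j\mid A)|\le{}&\frac{24\widehat M+16M}{L}+2L\gamma_n\\
&+\big|\langle h_L(Y_i,\widehat q_{ir},\widehat q_{is})\rangle-\mathbb Eh_L(Y,Y',Y'')\big|.
\end{aligned}$$
By (10), the right side is $40M/L+o_P(1)$. Since $L$ is arbitrary, the lemma follows. ∎

### C.3 Proof of Theorem 6.1

*Proof.* **Choice of $k(n)$.** Define the deterministic numbers
$$\Delta_{n,k}=\max_{(j,A)}\ \sup_{\text{selections}}\int_0^1\mathbb E\,d_{n,k}(\tau)\,d\tau,\qquad\delta_k=\limsup_n\Delta_{n,k}.$$
For each pair and each $(n,k)$, take a selection within $1/n$ of the supremum. Since $0\le d_{n,k}\le1$, the reverse Fatou lemma and Lemma 6.1 give
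$$\limsup_k\limsup_n\int_0^1\mathbb E\,d_{n,k}(\tau)\,d\tau\le\int_0^1\mathbb E\Big[\limsup_k\limsup_nd_{n,k}(\tau)\Big]d\tau=0.$$
There are finitely many pairs, so $\delta_k\to0$.

Choose $N_1<N_2<\cdots$ such that $\Delta_{n,k}\le\delta_k+1/k$ whenever $n\ge N_k$. Set $k(n)=\max\{k:N_k\le n\}$, with $k(n)=1$ for $n<N_1$. This sequence is nondecreasing, tends to infinity, and satisfies $\Delta_{n,k(n)}\to0$. It does not depend on the pair, the selection, $K_n$, or $t$.

**Recovery.** The levels are uniform and independent of the data, so for every pair and selection,
$$\mathbb E\langle1\wedge|\widehat q_{ir}-q_{ir}|\rangle=\int_0^1\mathbb E\,d_{n,k(n)}(\tau)\,d\tau\le\Delta_{n,k(n)}\to0.$$
By Lemma 6.2, each of the finitely many estimated scores converges in probability to its population value.

Proposition 5.1 and the condition $0<t<c_{\rm par}$ give a finite list of strict inequalities. In every ancestral set, each non-sink scores below some sink. In every topological ordering, each parent scores above $t$ and each other predecessor scores below $t$. With probability tending to one, the estimated scores satisfy all of these inequalities.

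On that event, the first stage deletes a sink whenever $R$ is ancestral. The initial set $V$ is ancestral, and deleting a sink leaves an ancestral set, so $\widehat\pi$ is topological. The second stage then keeps exactly the edges of $G$. ∎
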